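# The Complexity of Manipulation by Routine Cases in Case-Based Reasoning with Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract argumentation for case-based reasoning (AA-CBR) is not cautiously monotonic: recording a case with exactly the outcome predicted for it may change the prediction for another case. We ask what can be achieved by doing so repeatedly. We consider coherent casebases over sets of features, and a litigant who may bring any cases in any order, each being decided as currently predicted. We prove that the complexity of deciding whether the litigant can obtain a given outcome for a given case is governed by the *height* of the initial casebase, that is, the length of its longest chain of cases. At height one no prediction ever changes, at height two the problem is PSPACE-complete, and from height three onwards it is NEXP-complete. Both hardness results hold for concise casebases and for a litigant who wins every case brought. At height two we also characterise the attainable outcomes, give an algorithm that is exponential only in the number of minimal positive precedents, and show that exponentially many cases may be needed.

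## 1 Introduction

In AA-CBR (Čyras, Satoh, and Toni 2016), past cases are arguments, and more specific cases attack less specific ones with the opposite outcome. The outcome of a new case is read off the grounded extension (Dung 1995), in polynomial time.

Paulino-Passos and Toni (2021) proved that AA-CBR violates cautious monotonicity, and drew a practical consequence in a study of U.S. trade secrets law. An attorney who would lose a case may win it by first bringing another one, even though the court decides that other case just as the existing precedents predict. We call a case decided in this way *routine*. Their response was to define a variant, cAA-CBR, whose predictions routine cases do not change.

Their examples use one routine case. However, a routine case changes which further decisions are routine, so the manoeuvre can be iterated. A user of AA-CBR who records its predictions as precedents thus faces the following question: *given a casebase and a prediction, can some sequence of routine cases overturn that prediction?* To the best of our knowledge, this question has not been studied.

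We answer it for the original AA-CBR, in which casebases are coherent and cases are sets of features, assuming that any non-empty set of features may be brought as a case. Our contribution is three-fold.

- We classify the problem by the height of the initial casebase. It is trivial at height one, PSPACE-complete at height two, and NEXP-complete at height three and in general (Theorem 7). Hence, without any complexity-theoretic assumption, neither the manipulability of a prediction nor its safety has polynomially checkable certificates in general (Corollary 8).
- At height two, we characterise the attainable outcomes and compute them in time $4^k$ times a polynomial, where $k$ is the number of minimal positive cases (Theorem 10).
- We give casebases of height two, with $O(n)$ features and $O(n^2)$ cases, where a prediction can be overturned, but only by bringing at least $2^n$ cases (Theorem 14).

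All our hard casebases are concise, so AA-CBR and cAA-CBR initially agree on them. The constructions are in the main text and the longer proofs are in the appendix.

## 2 Motivating illustration

In this section, $+$ is a win for the plaintiff and $-$, the default, is a win for the defendant.

**Example 1 (One routine case; Paulino-Passos and Toni 2021).** Let $\{a\}$ and $\{c\}$ have outcome $+$, and let $\{a,b\}$ and $\{c,z\}$ have outcome $-$. The case $\{a,b,c,z\}$ is predicted $-$, since both grounds for the plaintiff are answered. The case $\{a,b,c\}$ is predicted $+$, since $c$ is unanswered. Once recorded, $\{a,b,c\}$ attacks $\{a,b\}$ and reinstates $\{a\}$. The prediction for $\{a,b,c,z\}$ becomes $+$.

A case won on one ground has thus disabled a defence against another. This can be repeated.

**Example 2 (A slippery slope).** Take features $1,\dots,n$. Let each $\{i\}$ have outcome $+$, and each $\{i,j\}$ with $|i-j|\ge 2$ have outcome $-$. Write $x_k=\{1,\dots,k\}$. Initially $x_3$ is predicted $+$, on the ground $\{2\}$, while $x_4,\dots,x_n$ are predicted $-$.

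Suppose that an attorney brings $x_3,x_4,\dots,x_n$ in this order. When $x_k$ is heard, for $k\geq 4$, every defence against $\{k-1\}$ that it contains lies inside $x_{k-1}$, which has just been won. So the attorney wins all these cases, and the court never departs from its precedents.

Here every win helps the attorney. We will see that at height three a win may also do harm, and that this accounts for the step from PSPACE to NEXP.

## 3 Preliminaries

**AA-CBR.** Let $F$ be a finite set of features. A *casebase* $D$ is a set of pairs $(x,o)$, with $\varnothing\ne x\subseteq F$ and $o\in\{+,-\}$. All casebases in this paper are *coherent*: no $x$ occurs with both outcomes. We therefore identify a case with its set of features, and call it *positive* or *negative*.

**Definition 3 (Adapted from Čyras, Satoh, and Toni 2016).** The *arguments* are the cases of $D$ and the *default argument* $(\varnothing,-)$. A case $y$ *attacks* an argument $x$ iff their outcomes differ and $y$ is minimal among the cases with $y$'s outcome that strictly contain $x$.

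For $N\subseteq F$, an argument $x\subseteq N$ is *accepted at $N$* iff no attacker $y\subseteq N$ of $x$ is accepted at $N$. The prediction $\mathrm{AACBR}(D,N)$ is $-$ if the default argument is accepted at $N$, and $+$ otherwise.

Attacks are acyclic, so this recursion is well defined. It agrees with the usual formulation by grounded semantics, where the new case is an unattacked argument attacking all cases not contained in $N$.

We call the attackers of the default argument *rules*, and the attackers of a rule its *exceptions*. Thus the rules are the minimal positive cases, and the exceptions of a rule are the minimal negative cases containing it. A rule $A$ *decides* $N$ if it is accepted at $N$, that is, if $A\subseteq N$ and every exception $E\subseteq N$ of $A$ has an attacker accepted at $N$. We use two facts throughout:

$$\mathrm{AACBR}(D,N)=+ \iff \text{some rule decides } N, \tag{1}$$

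$$(x,o)\in D \implies \mathrm{AACBR}(D,x)=o. \tag{2}$$

Fact (1) restates the definition. Fact (2) holds because a unique nearest past case determines the prediction (Čyras, Satoh, and Toni 2016, Proposition 2).

**Concision.** A casebase $D$ is *concise* if $\mathrm{AACBR}(D\setminus\{(x,o)\},x)\ne o$ for all $(x,o)\in D$. By (2), this is concision with respect to $D$ itself in the sense of Paulino-Passos and Toni (2021). On such casebases cAA-CBR and AA-CBR coincide.

**Complexity.** Reductions are polynomial-time many-one. Truth of prenex quantified Boolean formulas (QBFs) with a CNF matrix is PSPACE-complete (Stockmeyer and Meyer 1973). In *Succinct 3SAT*, the input is a circuit mapping each $j\in\{0,1\}^m$ to the literals of the $j$-th clause of a 3-CNF $\Phi$, and the question is whether $\Phi$ is satisfiable. This problem is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Section 20.1).

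## 4 Manipulation by routine cases

**Definition 4.** To *submit* a non-empty $x\subseteq F$ to $D$ is to replace $D$ by $D\cup\{(x,\mathrm{AACBR}(D,x))\}$. A *docket* is a finite sequence of submissions, and the resulting casebase is *reachable* from $D$. A docket is *positive* if all its cases receive outcome $+$. An outcome $o$ is *attainable* for $N$ if $\mathrm{AACBR}(D',N)=o$ for some reachable $D'$.

By (2), submitting an existing case changes nothing, so reachable casebases are coherent. Submissions can create and remove attacks, but not those closest to the default argument.

**Lemma 5.** *Every casebase reachable from $D$ has the same rules as $D$, and each rule has the same exceptions.*

*Proof.* Consider the submission of a new case $x$. If $x$ receives $+$, it strictly contains a rule, so the minimal positive cases are unchanged. The negative cases are unchanged too. If $x$ receives $-$, then every rule $A\subseteq x$ already has an exception strictly inside $x$. So the minimal negative cases containing $A$ are unchanged. ∎

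**Definition 6.** MANIPULATION is the following problem: given $F$, $D$, $N\subseteq F$ and $o$, is $o$ attainable for $N$? The *height* of $D$ is the largest number of cases of $D$ forming a chain under inclusion. The default argument is not counted.

Our main result is the following.

**Theorem 7.**

1. *At height at most one, no docket changes any prediction.*
2. *At height at most two, MANIPULATION is PSPACE-complete.*
3. *At height at most $h$, for any fixed $h\ge3$, and also with no bound on the height, MANIPULATION is NEXP-complete.*

*Both hardness results hold for $o=+$ and concise casebases in which no positive case contains a negative case. They also hold if only positive dockets are allowed.*

*Proof.* At height at most one there are no exceptions, so item 1 follows from (1) and Lemma 5. Item 2 follows from Theorems 10 and 13 below. For membership in NEXP, guess a docket without repetitions, which has fewer than $2^{|F|}$ cases, and simulate it. Hardness follows from Theorem 16. ∎

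**Corollary 8.** *Neither MANIPULATION nor its complement is in NP, even for concise casebases of height at most three.*

*Proof.* By the nondeterministic time hierarchy theorem, $\mathrm{NEXP}\not\subseteq\mathrm{NP}$, which gives the first claim. If the complement were in NP, then $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. So NEXP would be closed under complement, and hence contained in NP. ∎

## 5 Casebases of height two

**Attainable outcomes.** At height two, no case of $D$ strictly contains an exception. The strategy of Example 2 is then the only one needed.

**Definition 9.** By recursion on $|x|$, a set $x\subseteq F$ is *winnable* if it contains a rule $A$ such that, for every exception $E\subseteq x$ of $A$, there is a winnable $y$ with $E\subsetneq y\subsetneq x$.

**Theorem 10.** *Let $D$ have height at most two and $k$ rules.*

1. *Outcome $-$ is attainable for $N$ iff $\mathrm{AACBR}(D,N)=-$.*
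2. *Outcome $+$ is attainable for $N$ iff $N$ is winnable. If so, a positive docket of at most $2^k|D|$ cases attains it.*
3. *Attainability is decidable in polynomial space, and also in time $4^k\cdot\mathrm{poly}(|D|,|F|)$.*

**Token programs.** For the lower bounds we use a small intermediate language.

**Definition 11.** A *token program* has a finite set $T$ of *tokens* and finitely many *goals*, with an acyclic subgoal relation. Subgoals may be shared. Each goal $g$ has one of the forms below. The form determines a set $T_g$ of tokens, the *methods* of $g$, each with a *body* of subgoals, and when $g$ holds at $S\subseteq T$, written $S\models g$.

| $g$ | $T_g$ | bodies of its methods | $S\models g$ iff |
|---|---|---|---|
| $\mathrm{has}(U)$ | $U$ | $\varnothing$ | $U\subseteq S$ |
| $h_1\wedge\dots\wedge h_m$ | $\varnothing$ | $\{h_1,\dots,h_m\}$ | $S\models h_i$ for all $i$ |
| $h_1\vee\dots\vee h_m$ | $\varnothing$ | $\{h_1\},\dots,\{h_m\}$ | $S\models h_i$ for some $i$ |
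| $\mathrm{drop}(\ell,h)$ | $\{\ell\}$ | $\{h\}$ | $\ell\in S$ and $S\setminus\{\ell\}\models h$ |

In the last form we require $\ell\notin T_h$. There is a *main goal* $g_0=\mathrm{drop}(t,g_1)$, which is not a subgoal and whose token $t$ occurs nowhere else.

Note that $S\models g$ is monotone in $S$. To represent a Boolean variable $x$, take tokens $x$ and $\bar x$, and write

$$\forall x\,h=\mathrm{drop}(\bar x,h)\wedge\mathrm{drop}(x,h),\qquad \exists x\,h=\mathrm{drop}(\bar x,h)\vee\mathrm{drop}(x,h).$$

The token that remains is the true literal. A CNF is a conjunction of disjunctions of goals $\mathrm{has}(\{\ell\})$. Thus a QBF translates into a program of linear size such that $T\models g_0$ iff the QBF is true.

**From programs to casebases.** Each goal gets a set of features, its key. The attorney achieves the goal by winning a case that contains the key.

**Definition 12.** The *plain casebase* of a program has the following features: the tokens, a feature $v_g$ for each goal $g$, a feature $w_{gh}$ for each goal $g$ and immediate subgoal $h$, a feature $u_r$ for each method $r$, and a feature $u_*$. The *key* of $g$ is

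$$K_g=T_g\cup\{v_g\}\cup\{\text{all } w\text{-features having } g \text{ as one of their two indices}\}.$$

For a method $r$ of $g$, let

$$A_r=\begin{cases}\{u_r\}\cup\big((K_g\cup K_h)\setminus\{\ell,w_{gh}\}\big)&\text{if } g=\mathrm{drop}(\ell,h),\\[2pt] \{u_r\}\cup\bigcup_{h\in\mathrm{body}(r)}(K_h\setminus\{w_{gh}\})&\text{otherwise.}\end{cases} \tag{3}$$

The positive cases are the sets $A_r$ and $A_*=\{u_*,t\}$. The negative cases are $E_*=A_*\cup K_{g_0}$ and

$$E_{r,h}=A_r\cup K_h\qquad\text{for every method } r \text{ of a goal } g \text{ and every goal } h\neq g.$$

The intuition is as follows. A minimal positive case containing $K_g$ can only have been won by a method $r$ of $g$, since every other rule meets an exception. For each $h$ in the body of $r$, such a case contains $E_{r,h}=A_r\cup\{w_{gh}\}$, so $h$ must have been achieved by a smaller case. If $g=\mathrm{drop}(\ell,h)$, that smaller case contains $K_g\setminus\{\ell\}$, so by minimality it cannot contain $\ell$.

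**Theorem 13.** *The plain casebase is concise, has height two, and has no positive case containing a negative one. If $T\models g_0$, some positive docket attains $+$ for $N=F$. Otherwise no docket does.*

The bound $2^k|D|$ in Theorem 10 is therefore tight up to a constant factor in the exponent:

**Theorem 14.** *For every $n\geq 1$ there is a concise casebase of height two, with $O(n)$ features, $O(n)$ rules and $O(n^2)$ cases, in which $+$ is attainable for $N=F$ but every docket attaining it has at least $2^n$ cases.*

## 6 Casebases of height three

At height three there can be two nested negative cases $E\subsetneq L$. Suppose that the attorney has won a case $y$ between them. We call $y$ a *record*. No positive case strictly containing $y$ can now attack $E$, because attackers are minimal. The record does attack $E$, but it is itself defeated wherever $L$ is accepted. So a record permanently spoils some ways of attacking $E$, and the casebase can serve as a memory of exponential size.

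We reduce from Succinct 3SAT. The attorney will have to record, for every variable, one of its literals as false. Afterwards the attorney must exhibit, for every clause, a literal with no record.

Encode a literal of $\Phi$ as $\pi=(a,b)\in\{0,1\}^{n-1}\times\{0,1\}$. It is true under an assignment $\sigma$ iff $\sigma(a)=b$. By introducing variables $z$ for the gates of the circuit, we obtain in polynomial time a CNF $\varphi(j,p,z)$ such that $\exists z\,\varphi(j,\pi,z)$ holds iff $\pi$ occurs in clause $j$.

The tokens are $t,s,d$, two tokens for each variable in $j,p,z$, and the *memory tokens* $M=\{q_i,\bar q_i:1\le i\le n\}$. We write $p[\pi]$ for the set containing $p_i$ when $\pi_i=1$ and $\bar p_i$ when $\pi_i=0$, and similarly $q[\pi]$.

**Definition 15.** The *memory casebase* of $\Phi$ is built from the goals

$$\begin{aligned}
g_0&=\mathrm{drop}\big(t,\ \forall j\,\exists p\,\exists z\,(\varphi\wedge\mathit{check})\big),\\
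\mathit{fill}&=\mathrm{drop}\big(s,\ \mathrm{drop}(d,\ \forall q_1\cdots\forall q_{n-1}\exists q_n\,\mathit{put})\big),\\
\mathit{addr}&=\textstyle\bigwedge_{i\le n}\big(\mathrm{has}(\{p_i,q_i\})\vee\mathrm{has}(\{\bar p_i,\bar q_i\})\big),
\end{aligned}$$

their subgoals, and three *special* goals:

- $\mathit{put}$ has $T_{\mathit{put}}=\varnothing$ and one method $P$, with body $\{\mathit{cell}\}$;
- $\mathit{check}$ has $T_{\mathit{check}}=M\cup\{s\}$ and one method $C$, with body $\{\mathit{cell}\}$;
- $\mathit{cell}$ has $T_{\mathit{cell}}=\varnothing$ and two methods: $W$ (write), with empty body, and $R$ (read), with body $\{\mathit{addr}\}$.

We apply Definition 12 with three changes.

1. There are two more features. Feature $c_1$ is added to $K_{\mathit{cell}}$ and $K_{\mathit{check}}$, and feature $c_2$ is added to $K_{\mathit{cell}}$ and $K_{\mathit{fill}}$. All cases are formed from these enlarged keys.

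2. For the methods of $\mathit{cell}$, formula (3) is replaced by
$$\begin{aligned}
A_W&=\{u_W,u_P,u_C\}\cup(K_{\mathit{cell}}\setminus\{c_1\}),\\
A_R&=\{u_R,u_W,u_P,u_C,d\}\cup\big((K_{\mathit{addr}}\cup K_{\mathit{check}}\cup K_{\mathit{fill}})\setminus(K_{\mathit{cell}}\cup T)\big).
\end{aligned}$$

3. Let $B=A_W\cup K_{\mathit{cell}}$ and $L=E_{W,\mathit{check}}=B\cup K_{\mathit{check}}$. For each $f\in F\setminus L$, the set $B\cup\{f\}$ is a further negative case, called a *guard*.

Here a *record* is a positive case $y$ with $B\subseteq y\subseteq L$. The guards force a minimal case won by writing to be a record. The definitions give

$$E_{C,\mathit{cell}}\subsetneq B,\qquad L\setminus T\subseteq A_R\cup K_{\mathit{cell}},\qquad K_{\mathit{fill}}\subseteq A_R\cup K_{\mathit{cell}}\cup K_{\mathit{check}}. \tag{4}$$

The first inclusion places every record above the exception that a check must defeat. The second makes a read contain any record with the same address. The third forces $\mathit{fill}$ to be achieved before any check, although $\mathit{fill}$ is not a subgoal.

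**Theorem 16.** *The memory casebase is computable in polynomial time, is concise, has height at most three, and has no positive case containing a negative one. If $\Phi$ is satisfiable, some positive docket attains $+$ for $N=F$. Otherwise no docket does.*

## 7 Case study

Consider the eight past cases displayed by Paulino-Passos and Toni (2021, Figure 3) for the trade secrets domain. We take these as the casebase, leaving out the cases that they remove for having no path to the default argument. Writing factors by their numbers, with $+$ for the plaintiff, the casebase has height two:

| rule | exceptions |
|---|---|
| $\{15,26\}$ | none |
| $\{21\}$ | $\{1,19,21,23\}$ |
| $\{18\}$ | $\{1,10,18,19\}$, $\{18,19,27\}$ |
| $\{4,6,12\}$ | $\{4,6,10,11,12,20\}$ |

They exhibit one prediction that can be overturned. We can now describe all of them: *a prediction for $N$ can be overturned iff it favours the defendant and $N$ contains at least two rules.*

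By Theorem 10, predictions for the plaintiff are safe. So let $N$ be predicted $-$, which implies $\{15,26\}\not\subseteq N$.

Suppose that $N$ contains two rules $A$ and $A'$. We may take $A$ to be $\{21\}$ or $\{4,6,12\}$, and its only exception $E$ lies in $N$. By inspection, $E\cup A'$ contains no exception of $A'$. Submitting this one case therefore makes $A$ decide $N$.

Suppose instead that $N$ contains only one rule $A$. No winnable subset of $N$ contains an exception of $A$, since a minimal one would contradict Definition 9. As $N$ contains such an exception, it is not winnable. Nor is a set containing no rule.

## 8 Related work and discussion

The closest work is that of Paulino-Passos and Toni (2020; 2021). The failure of cautious monotonicity, its reading as manipulation through the order of cases, and the notion of concision are all theirs. Cautious monotonicity itself comes from the study of non-monotonic inference (see Makinson 1994). Later variants of AA-CBR add preferences (Gould et al. 2024) or supports (Gould, de Olim Gaul, and Toni 2025). The former admits AA-CBR as an instance, so our lower bounds apply to it. We make no claim about the latter.

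In AI and law, Horty and Bench-Capon (2012) observe that following a precedent can change the law, and Hathaway (2001) discusses path dependence in common law. Odekerken, Bex, and Prakken (2023) study whether an outcome is stable when missing facts about the *new case* become known. In our problem the new case is fixed and the casebase evolves.

Conitzer, Lang, and Xia (2009) study the complexity of agenda control in voting. In argumentation, enforcement asks how to modify a framework so that given arguments become accepted (Baumann and Brewka 2010). The variants classified by Wallner, Niskanen, and Järvisalo (2017) lie within the second level of the polynomial hierarchy. Our attorney chooses neither attacks nor outcomes, but has exponentially many arguments available. Committing to an exponentially long table and then checking it locally is a familiar pattern in results about NEXP (e.g. Babai, Fortnow, and Lund 1991). What is specific here is that the minimality of attacks enforces the commitment.

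Our lower bounds concern the worst case, and assume that any combination of features can be litigated. As Section 7 shows, they should not be read as a protection against manipulation. They show that a casebase cannot in general be audited efficiently for it.

## 9 Conclusion

We have studied which predictions of AA-CBR, over coherent casebases of feature sets, can be overturned by cases decided exactly as predicted. The problem is trivial at height one, PSPACE-complete at height two and NEXP-complete from height three onwards. For cAA-CBR the same problem amounts to computing one prediction, which gives a computational argument in favour of cautious monotonicity.

We leave two questions open. The first is the complexity of deciding whether *all* predictions of a casebase are safe. The second concerns cAA-CBR when routine cases are interleaved with surprising decisions, after which an earlier routine case may become surprising.

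## A Proofs of theorems

We use Lemma 5 throughout, and speak of rules and exceptions without naming the reachable casebase.

### A.1 Proof of Theorem 10

**Outcome $-$.** Exceptions are unattacked in $D$. So if $D$ predicts $+$ for $N$, some rule $A\subseteq N$ has no exception inside $N$. This rule decides $N$ in every reachable casebase, which proves item 1.

**Attainable implies winnable.** We use induction on $|x|$. Let a reachable $D'$ predict $+$ for $x$.

If $x$ is a case of $D$, it is positive by (2). It contains a rule and, by the height bound, no exception. So it is winnable.

Otherwise we may assume that $x$ is not a case of $D'$, by stopping the docket just before $x$ is first submitted. Some rule $A$ decides $x$. Each exception $E\subseteq x$ of $A$ has an attacker $y$, a positive case with $E\subsetneq y\subsetneq x$. By (2) and induction, $y$ is winnable. Hence so is $x$.

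**Winnable implies attainable.** Submit all winnable sets in order of increasing size. We show by induction that each receives $+$. Let $A$ witness that $x$ is winnable, and let $E\subseteq x$ be an exception of $A$. There is already a positive case between $E$ and $x$, and a minimal one attacks $E$. This attacker is unattacked, since no negative case strictly contains $E$. So $A$ decides $x$.

In particular, by (2), no negative case of $D$ is winnable.

**Few sets suffice.** We claim that if $y$ is winnable and $z\subseteq y$ contains every rule contained in $y$, then $z$ is winnable. We use induction on $|y|$.

Let $A$ witness that $y$ is winnable. For each exception $E\subseteq z$ of $A$, take a winnable $y'$ with $E\subsetneq y'\subsetneq y$. By induction $z\cap y'$ is winnable. It contains $E$, and does so strictly because $E$ is not winnable. If one of these sets equals $z$, we are done. Otherwise they show that $A$ witnesses $z$.

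Let $\mathcal Y$ consist of all unions of one exception and a set of rules, so that $|\mathcal Y|\le 2^k|D|$. By the claim, the set $y$ in Definition 9 can be replaced by the union of $E$ and the rules inside $y$, which lies in $\mathcal Y$. So the argument above still works if only the winnable members of $\mathcal Y$ are submitted. This completes item 2.

Dynamic programming over $\mathcal Y\cup\{N\}$ gives the time bound in item 3. Direct evaluation of Definition 9 has recursion depth at most $|F|$ and uses polynomial space. ∎

### A.2 Common lemmas

In this subsection, $D$ is a plain casebase or a memory casebase. For a plain casebase, all mentions of special goals, their methods, $\mathit{fill}$, $\mathit{addr}$, $L$ and guards are to be ignored.

#### Shape of the casebases

**Lemma 17.**

(a) *Every negative case of $D$ contains a key, and no positive case does.*

(b) *All positive cases are rules. The exceptions of $A_r$ are exactly the sets $E_{r,h}$, together with the guards if $r=W$. The only exception of $A_*$ is $E_*$.*

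(c) *A negative case that strictly contains another is $L$ or a guard. These are maximal negative cases.*

*Consequently, $D$ is coherent and concise, and no positive case contains a negative one. Its height is two if it is plain, and at most three otherwise.*

*Proof.* *Step 1: if $r$ is a method of $g$ and $h\ne g$, then $K_h\setminus A_r$ has a feature lying in no key other than $K_h$ and $K_g$.*

Take $w_{gh}$ if $h\in\mathrm{body}(r)$. Take $c_1$ if $(r,h)=(R,\mathit{check})$, and $c_2$ if $(r,h)=(R,\mathit{fill})$. In all other cases take $v_h$.

So, for fixed $r$, the sets $E_{r,h}$ are pairwise incomparable, and $K_h\not\subseteq A_r$. Also $K_g\not\subseteq A_r$: a missing feature is $\ell$ if $g=\mathrm{drop}(\ell,\cdot)$, $c_1$ if $r=W$, and $v_g$ otherwise. Since $A_*$ has no $v$-feature and guards contain $K_{\mathit{cell}}$, this proves (a).

*Step 2: if $A_r\subseteq E_{r',h}$ with $r\neq r'$, then $E_{r',h}=L$ and $r\in\{P,C\}$.*

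Keys have no $u$-features, so $u_r\in A_{r'}$. Hence $r'\in\{W,R\}$ and $r\in\{W,P,C\}$. Then $v_{\mathit{cell}}\in A_r$, whereas $v_{\mathit{cell}}\notin E_{R,h}$. So $r'=W$ and $r\in\{P,C\}$. Now $c_1\in A_r\setminus A_W$, which forces $h=\mathit{check}$.

By their $u$-features, $A_*$ lies in no $E_{r,h}$, and $E_*$ contains no $A_r$.

*Step 3: a guard contains no key other than $K_{\mathit{cell}}$, and contains neither $A_R$ nor $A_*$.*

Each of these sets has two features outside $B$. For $K_h$, these are $v_h$ and a $w$-feature joining $h$ to a goal other than $\mathit{cell}$. For $A_R$ they are $u_R$ and $d$, and for $A_*$ they are $u_*$ and $t$.

*Proof of (c).* The guards and $L$ contain $A_W\cup\{c_1\}$, and by Step 2 no other negative case does. They are pairwise incomparable: guards have equal size, no guard lies in $L$, and no guard contains $K_{\mathit{check}}$. So they are maximal. The remaining negative cases are pairwise incomparable by Steps 1 and 2.

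*Proof of (b).* Each $A_{r'}$ lies in some $E_{r',h}\neq L$, so by Step 2 the positive cases are pairwise incomparable. The only negative case containing $A_*$ is $E_*$.

The negative cases containing $A_r$ are the sets $E_{r,h}$, and possibly $L$ and some guards. Each $E_{r,h}$ is minimal among them, by Step 1 and (c). If $r=W$, the guards are minimal too, by Step 3. If $r\ne W$ and $L$ or a guard contains $A_r$, then $r\neq R$. That set then strictly contains $E_{r,\mathit{cell}}$, so it is not minimal.

*Consequences.* Coherence, the absence of positive cases above negative ones, and the height bounds follow from (a)–(c). If a rule is removed, it contains no positive case and is predicted $-$. If an exception of $A$ is removed, it contains no exception of $A$ and is predicted $+$. Every case is a rule or an exception, so $D$ is concise. ∎

#### What every docket must do

Fix an arbitrary docket, leading from $D$ to $D'$. For a case $y$ of $D'$ that is not in $D$, let $D_y$ be the casebase just before $y$ is first submitted.

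A *$g$-case* is a positive case that contains $K_g$ and, unless $g=g_0$, does not contain $t$. By Lemma 17(a), every $g$-case was submitted.

**Lemma 18.** *Let $y$ be a minimal $g$-case of $D'$. Then, in $D_y$, it is decided by $A_r$ for some method $r$ of $g$. Every exception $E\subseteq y$ of $A_r$ lies in a positive case $y'\subsetneq y$ of $D_y$.*

*Proof.* Some rule $A$ decides $y$ in $D_y$. Each of its exceptions inside $y$ has an attacker inside $y$, which differs from $y$ because $y$ is not yet a case. By minimality of $y$, none of these exceptions contains $K_g$.

If $A=A_r$ for a method of another goal, then $E_{r,g}$ is such an exception. If $A=A_*$, then $t\in y$, so $g=g_0$ and $E_*$ is such an exception. Both are impossible. ∎

Let $Z$ be a set of goals containing all special goals. Define $S\models_Z g$ by the clauses of Definition 11, except that, for $g\in Z$, it means that $D'$ has a $g$-case $y$ with $y\cap T\subseteq S$. This relation is again monotone in $S$.

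**Lemma 19.** *If $y$ is a $g$-case of $D'$, then $y\cap T\models_Z g$.*

*Proof.* We use induction along the subgoal relation. The claim is immediate for $g\in Z$. Otherwise, by monotonicity, we may take $y$ minimal. Note that $T_g\subseteq K_g\subseteq y$.

Let $r$ be given by Lemma 18. For each $h\in\mathrm{body}(r)$, the exception $E_{r,h}=A_r\cup\{w_{gh}\}$ lies in $y$. So it lies in a positive case $y_h\subsetneq y$. If $g=\mathrm{drop}(\ell,h)$, then $y_h\supseteq K_g\setminus\{\ell\}$, so $\ell\notin y_h$ by minimality of $y$.

In all cases $t\notin y_h$: for $g=g_0$ we have just shown it, and otherwise $t\notin y$. So $y_h$ is an $h$-case, and $y_h\cap T\models_Z h$ by induction. The claim follows for each of the four forms of $g$. ∎

#### Constructing a docket

**Lemma 20.** *Suppose that $D$ is plain and $T\models g_0$, or that $D$ is the memory casebase of a satisfiable $\Phi$. Then a positive docket attains $+$ for $F$.*

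*Proof.* In the second situation, fix a satisfying assignment $\sigma$, and extend $\models$ as follows:

- $S\models\mathit{put}$ iff $S=q[\pi]$ for a literal $\pi$ that is false under $\sigma$;
- $S\models\mathit{check}$ iff $S\supseteq M\cup\{s,d\}\cup p[\pi]$ for a literal $\pi$ that is true under $\sigma$.

Then $T\models g_0$ and $M\cup\{s,d\}\models\mathit{fill}$.

*The docket.* We build a finite tree of *calls* $(g,S,A)$, with root $(g_0,T,A_*)$. We maintain $S\models g$ whenever $g\ne\mathit{cell}$. Each call uses a method $r$ of $g$, and its children have $A_r$ as third component.

- If $g$ is not special, let $S'=S\setminus\{\ell\}$ when $g=\mathrm{drop}(\ell,\cdot)$, and $S'=S$ otherwise. Choose a method $r$ whose body holds at $S'$. The children are $(h,S',A_r)$ for $h\in\mathrm{body}(r)$.
- A call of $\mathit{put}$ uses $P$. Its child is $(\mathit{cell},S,A_P)$, which uses $W$ and has no children.
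- A call of $\mathit{check}$, witnessed by the true literal $\pi$, uses $C$. Put $S_\pi=\{d\}\cup p[\pi]\cup q[\pi]$. The children are $(\mathit{fill},M\cup\{s,d\},A_C)$ and $(\mathit{cell},S_\pi,A_C)$. The latter uses $R$ and has the child $(\mathit{addr},S_\pi,A_R)$.

The *result* of a call is

$$y=S\cup A\cup A_r\cup K_g\cup\bigcup\{\text{results of its children}\}.$$

The docket submits all results, children before parents.

The tokens of $K_g$ and of $A_r$ lie in $S$. Those of $A_r$ also lie in the token set of each child, which is a subset of $S$. Hence $y\cap T=S$. In the memory casebase, every $S$ contains a memory token, and so does every result.

*Claim: if $K_h\subseteq y$, then $h$ is called in the subtree rooted at this call.*

Consider first a call using $R$, or its child. The only $v$-features of $y$ not belonging to goals called in the subtree are $v_{\mathit{check}}$ and $v_{\mathit{fill}}$. The keys of both goals contain $s$, which is not in $y$.

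For any other call, if $R$ is used in the subtree then $\mathit{check}$ and $\mathit{fill}$ are called there. So $y\setminus A$ consists of tokens, $u$-features, and features of keys of goals called in the subtree. Let $h$ not be called there, and suppose $v_h\in y$. Then $v_h\in A$, and $A=A_{r'}$ is given by (3), for the method $r'$ and goal $g'$ of the parent. There are two possibilities.

- $h=g'=\mathrm{drop}(\ell,g)$. Then $\ell\in K_h\setminus y$.
- $h\in\mathrm{body}(r')$. Then $w_{g'h}\in K_h\setminus y$, because this feature is not in $A$ and neither $g'$ nor $h$ is called in the subtree.

This proves the claim.

*Each result $y$ is decided by $A_r$.* We use induction along the docket, so all negative cases present are those of $D$.

If $r=W$, then $y=B\cup S\subseteq L$. It contains no guard and, by the claim, no key other than $K_{\mathit{cell}}$. So it contains no exception of $A_W$.

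Otherwise let $E=E_{r,h}\subseteq y$ be an exception of $A_r$. By the claim, $h$ is called in the subtree of some child. The result $y_1$ of that child contains $K_h$ and $A_r$, and hence $E$. When $E=E_{C,\mathit{cell}}$, we choose the child that uses $R$.

Let $y'$ be a minimal positive case with $E\subseteq y'\subseteq y_1$. It attacks $E$, and it is the result of a call, since it contains a key. It suffices to show that $y'$ has no attacker inside $y$.

Such an attacker strictly contains $E$, so by Lemma 17(c) it is a guard or $L$. This settles the plain case. Guards have no memory token, so they do not contain $y'$. It remains to exclude $y'\subseteq L\subseteq y$.

In that event $u_r\in L$, so $r\in\{P,C\}$. Results of calls using $P$ lack $s\in L$, so $r=C$. Then $v_h\in L$ gives $h=\mathit{cell}$. By our choice of child, $y_1\cap M=q[\pi]$ for a true literal $\pi$.

On the other hand, a result inside $L$ comes from a call using $W$, $P$ or $C$. Results for $P$ contain $v_{\mathit{put}}\notin L$, and results for $C$ contain $u_R\notin L$. So $y'$ comes from $W$, and $y'\cap M=q[\pi']$ for a false literal $\pi'$. This contradicts $y'\subseteq y_1$.

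*The target.* The result of the root contains $E_*$, so $E_*$ is attacked by some result. That attacker contains $u_*$, so it does not lie in $L$, and as above it lies in no guard. It is thus unattacked, and $A_*$ decides $F$. ∎

### A.3 Proof of Theorems 13 and 14

*Proof of Theorem 13.* By Lemmas 17 and 20, only the last sentence remains. If a docket attains $+$ for $F$, extend it by submitting $F$, which becomes a $g_0$-case. Lemma 19, with $Z=\varnothing$, gives $T\models g_0$. ∎

*Proof of Theorem 14.* Take the plain casebase of

$$g_0=\mathrm{drop}(t,\forall x_1\cdots\forall x_n\,h),\qquad h=\textstyle\bigwedge_i\big(\mathrm{has}(\{x_i\})\vee\mathrm{has}(\{\bar x_i\})\big).$$

There are $O(n)$ goals, methods and $w$-features, which gives the stated sizes. Since $T\models g_0$, outcome $+$ is attainable.

Take any docket attaining it, and submit $F$. Let $S$ contain exactly one of $x_i,\bar x_i$ for each $i$, and nothing else. Lemma 19 with $Z=\{h\}$ gives an $h$-case $y$ with $y\cap T\subseteq S$. The same lemma with $Z=\varnothing$ gives $y\cap T\models h$, so $y\cap T=S$. The $2^n$ choices of $S$ yield $2^n$ distinct submitted cases, none of which is $F$. ∎

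### A.4 Proof of Theorem 16

Let $D$ be the memory casebase, let $D'$ be reached by an arbitrary docket, and let $Z=\{\mathit{put},\mathit{check},\mathit{cell}\}$. A literal $\pi$ is *blocked* in a casebase if there is a record $y$ with $y\cap T\subseteq q[\pi]$. Cases are never removed, so a blocked literal stays blocked.

**Lemma 21.** *Every $\mathit{cell}$-case $y$ of $D'$ either contains a record, or contains $A_R$ and satisfies $y\cap T\models\mathit{addr}$.*

*Proof.* We may take $y$ minimal. By Lemma 18 it was decided by $A_W$ or by $A_R$.

In the first case, $B\subseteq y$. If some $f\in y$ were outside $L$, the guard $B\cup\{f\}$ would lie in a smaller positive case, contradicting minimality. So $y$ is a record.

In the second case, $E_{R,\mathit{addr}}\subseteq A_R\cup K_{\mathit{cell}}\subseteq y$. So $y$ contains an $\mathit{addr}$-case, and Lemma 19 applies. ∎

**Lemma 22.** *If $D'$ has a $\mathit{fill}$-case, then for every $a\in\{0,1\}^{n-1}$ at least one of $(a,0)$ and $(a,1)$ is blocked in $D'$.*

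*Proof.* By Lemma 19, for every $a$ there are a bit $b$ and a $\mathit{put}$-case $y$ with $s,d\notin y$ and $y\cap M\subseteq q[(a,b)]$. Take $y$ minimal. By Lemma 18 it contains $A_P\cup K_{\mathit{put}}\supseteq K_{\mathit{cell}}$, so it is a $\mathit{cell}$-case.

As $d\in A_R\setminus y$, Lemma 21 gives a record inside $y$. The tokens of this record lie in $y\cap(M\cup\{s\})\subseteq q[(a,b)]$. ∎

**Lemma 23.** *Let $y$ be a minimal $\mathit{check}$-case of $D'$ whose $p$-tokens all lie in $p[\pi]$. Then $\pi$ is not blocked in $D_y$, and $D_y$ has a $\mathit{fill}$-case.*

*Proof.* We work in $D_y$, where $A_C$ decides $y$ by Lemma 18. The exception $E=E_{C,\mathit{cell}}$ lies in $y$, so it has an attacker $y'\subseteq y$ that is accepted at $y$.

We first show that $y'$ contains no record. Suppose that it does. Records contain $E$, by (4), and attackers are minimal, so $y'$ is itself a record. Then $L=B\cup K_{\mathit{check}}\subseteq y$.

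By Lemma 5, $L$ is still a minimal negative case containing $A_W$, whatever negative cases have been submitted. Since $A_W\subseteq y'\subsetneq L$, it follows that $L$ attacks $y'$. An attacker of $L$ inside $y$ would be a $\mathit{check}$-case strictly smaller than $y$, so there is none. Thus $L$ is accepted at $y$ and $y'$ is not, a contradiction.

By Lemma 21, applied to $D_y$, we have $A_R\subseteq y'$ and $y'\cap T\models\mathit{addr}$. The $p$-tokens of $y'$ lie in $p[\pi]$, so $q[\pi]\subseteq y'$. By (4),

$$(L\setminus T)\cup q[\pi]\subseteq y'.$$

A record blocking $\pi$ would therefore lie inside $y'$. So $\pi$ is not blocked.

Finally, $y\supseteq A_R\cup K_{\mathit{cell}}\cup K_{\mathit{check}}\supseteq K_{\mathit{fill}}$, by (4). So the exception $E_{C,\mathit{fill}}$ lies in $y$, and Lemma 18 gives a $\mathit{fill}$-case in $D_y$. ∎

*Proof of Theorem 16.* The construction is clearly polynomial. By Lemmas 17 and 20, it remains to show that $\Phi$ is satisfiable whenever some docket attains $+$ for $F$.

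Extend that docket by submitting $F$, obtaining $D'$. By Lemma 19, $T\models_Z g_0$. So for each clause $j$ there are a literal $\pi_j$ of that clause and a minimal $\mathit{check}$-case $y_j$ whose $p$-tokens lie in $p[\pi_j]$.

Let $y$ be the first of the cases $y_j$ to be submitted. By Lemma 23, $D_y$ has a $\mathit{fill}$-case. By Lemma 22, applied to $D_y$, we can choose for each variable $a$ a literal $(a,b_a)$ blocked in $D_y$. Define $\sigma(a)=1-b_a$.

Every literal false under $\sigma$ is blocked in $D_y$, and hence in every $D_{y_j}\supseteq D_y$. By Lemma 23, $\pi_j$ is not blocked in $D_{y_j}$. So every $\pi_j$ is true under $\sigma$, and $\sigma$ satisfies $\Phi$. ∎
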